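# Eliciting Probabilities from Ranks without Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to elicit probabilities from an agent with unknown risk preferences is to pay her through a lottery with known odds. We study when the lottery can be dropped. Suppose the designer observes the events of interest and one real-valued outcome, whose joint density is almost everywhere continuous. Then ranking a fixed countable list of events reveals the agent's entire belief, with deterministic payments and under any risk preferences. On convex domains that satisfy a smoothness or compactness condition and whose beliefs have finitely many atoms, we characterize the continuous statistics that can be elicited without lotteries. A single rank-based rule elicits all of them. Finally, for $n$ independent events with unknown probabilities bounded away from 0 and 1, the smallest error with which all $n$ probabilities can be elicited is $2^{-n+o(n)}$. With only two prizes it is $2^{-2n/3+o(n)}$.

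**Keywords.** Belief elicitation, rank-based scoring rule, risk aversion, stochastic dominance.
**JEL Codes.** C60, D81, D82, D83.

## 1. Introduction

A villager may know which of her neighbors is most likely to repay a loan and yet have no use for the phrase "probability 0.37." For this reason, field researchers often ask for rankings. If they also pay for accuracy, they need a payment rule that works whatever the respondent's attitude toward risk.

Bhattacharya and Roth (2016), henceforth BR, observe that simple deterministic payments elicit the ranking of mutually exclusive, nested, or independent events from any expected utility maximizer. To pass from ranks to probabilities, they intersect the events of interest with auxiliary events that are independent of them and have known odds. Numerical probabilities thus leave the questionnaire but remain in the payment rule, where the respondent must understand and believe them. This can seem unavoidable. Deterministic payments on a single event reveal, robustly to risk preferences, only whether it is more likely than not.

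We ask whether the lottery is needed at all. Throughout, the agent has probabilistic beliefs and no outside stake in the events. We require a report that is optimal for every increasing utility function.

Our first result is that ranks alone can identify a belief exactly. Suppose the designer observes, along with the events of interest, one quantity such as income or rainfall. Its distribution and its correlation with the events are unknown. We assume only that the joint density is almost everywhere continuous. Theorem 1 gives a fixed countable list of mutually exclusive events whose ranking determines the joint distribution. This yields a deterministic scoring rule that is strictly proper on this class for all risk preferences.

Our second result is a characterization. Consider a convex domain of beliefs, each with finitely many atoms, that satisfies a smoothness or compactness condition. By Theorem 2, a continuous statistic can be elicited without lotteries if and only if it depends on the belief only through its atomless part, up to scale. In that case a rank-based rule elicits it. On these domains, no other lottery-free mechanism elicits more continuous statistics than BR's simple format.

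Our third result concerns finitely many binary events and nothing else. If $n$ events are independent, BR's deterministic rule elicits their order. Theorem 3 shows that, for probabilities in $[\delta,1-\delta]$, a deterministic rule can elicit every one of them to within $2^{-n+o(n)}$. The exponent is optimal, and we determine it for every number of prizes. The lower bound holds even if $n-1$ of the events are known to be fair coins. At the exponential scale, therefore, events with unknown and unequal odds are as useful as fair coins. Rankings are essential to the construction: the agent's own ranking tells us how to assemble the events into a nearly fair die.

These results describe what incentives can achieve in principle. The exact rules use infinite lists, and the rewards for fine distinctions are very small.

The paper is related to the literature on scoring rules under unknown risk preferences. Roth and Malouf (1979), Karni (2009), and Hossain and Okui (2013) obtain robustness through objective lotteries. Lambert (2011) and Schlag and van der Weele (2013) prove impossibility results for deterministic payments. Liu and Saona (2026, Theorem 3.3) show that, for one binary event, the obstacle persists with constant absolute risk aversion. Our positive results escape these theorems by restricting beliefs and using richer outcomes. The necessity half of Theorem 2 extends the impossibility to general state spaces. The closest positive result is the frequency method of Schlag and Tremewan (2012), which uses $n$ independent repetitions of one event to bound its probability within $1/(n+1)$. In their setting we obtain $O(n^{3/2}2^{-n})$. Our incentive requirement is called stochastically dominant truthfulness in peer prediction (Zhang, Xu, Pennock, and Schoenebeck, 2025), where Chen, Feng, Schoenebeck, and Yu (2026) apply it to ordinal reports.

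We also borrow several ideas. Savage (1954) derives probabilities from the comparison of all events, and Machina (2004) shows that finely interleaved events behave almost like objective lotteries. Our task is to obtain exact identification from a single incentivized choice. Theorem 2 uses the purification theorem of Dvoretzky, Wald, and Wolfowitz (1951). Theorem 3 removes bias by conditioning on the number of successes (von Neumann, 1951; Elias, 1972) and by applying a linear code (as in Lacharme, 2008). Its exponent $2/3$ comes from the lattice polygon count of Jarník (1926), together with an estimate on small denominators of the kind in Kruyswijk and Meijer (1977).

Section 2 sets out the model and shows that some restriction on beliefs is needed. Section 3 treats exact elicitation, and Section 4 treats finitely many events. Section 5 concludes. Longer proofs are in Appendix A.

## 2. Lottery-Free Scoring Rules

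The designer will observe a state in a standard Borel space $\Omega$. The agent's belief lies in a set $D$ of probability measures on $\Omega$. Measures carry the total variation norm $\|\mu\|=\sup_{|h|\le1}\int h\,d\mu$.

A *(lottery-free) mechanism* assigns to each possible report a bounded measurable payment $f:\Omega\to\mathbb R$. The values taken by these payments are its *prizes*. A report $f$ is *dominant at $p$* if
$$p(f>t)\ge p(g>t)\qquad\text{for every report } g \text{ and every } t\in\mathbb R.$$
Equivalently, $f$ is optimal for every strictly increasing utility function. The mechanism is *proper* if every $p\in D$ has a dominant report. Any agent who strictly prefers first-order stochastic improvements then makes a dominant report.

A *statistic* is a map $\Gamma$ from $D$ to a metric space. The *error* of a proper mechanism for $\Gamma$ is the supremum of the distance between $\Gamma(p)$ and $\Gamma(q)$ over beliefs $p,q\in D$ that share a dominant report. The mechanism *elicits* $\Gamma$ if its error is zero.

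We use BR's rule with a countable list. Fix mutually exclusive events $A_1,A_2,\dots$ and prizes $a_1>a_2>\dots>0$. In the *rank-based scoring rule*, the agent reports an injective map $\sigma:\mathbb N\to\mathbb N$. She receives $a_j$ if $A_{\sigma(j)}$ occurs, and 0 if no listed event occurs. Finite lists can be padded with empty events.

A *comparison* is a pair $(A,B)$ of disjoint events. It *separates* two measures $\mu,\nu$ if $\mu(A)-\mu(B)$ and $\nu(A)-\nu(B)$ have strictly opposite signs. A family of comparisons is *disjoint* if all its events are mutually exclusive.

**Lemma 1.** *Given a countable disjoint family of comparisons, the rank-based scoring rule for its events is proper on every domain. Beliefs separated by one of the comparisons share no dominant report. Both statements also hold for a mechanism with prizes 0 and 1.*

*Proof.* For $t\ge0$, the payment exceeds $t$ exactly on the first $\#\{j:a_j>t\}$ listed events. Since $\sum_i p(A_i)\le1$, the agent can always list next a most likely remaining event. Doing so maximizes all these probabilities at once, as in BR's Lemma 1.

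Conversely, a dominant report maximizes the probability of the first $j$ listed events for every $j$. If $p(A)>p(B)$, it must therefore list $A$, and list it before $B$ if $B$ is listed. This proves the second claim.

For the last claim, let the agent choose one event from each comparison, and pay her 1 if a chosen event occurs. A report is dominant exactly when it chooses a weakly more likely event from each pair. □

BR show by example that their rule can fail for three correlated events. In fact, every lottery-free mechanism fails. Nor does a continuum of states help unless beliefs are restricted.

**Proposition 1.** *(i) Let $\Omega=\{0,1\}^3$ and let $D$ contain all beliefs. In every proper mechanism, some report is dominant at two beliefs that rank two of the three events in strictly opposite orders.*

*(ii) Let $\lambda$ be a probability measure, let $0<\lambda(E)<1$, and let $D$ consist of all beliefs with bounded density with respect to $\lambda$. Every proper mechanism has error at least $1/2$ for $p(E)$.*

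The error $1/2$ in (ii) is attained by ranking $E$ against its complement. The proof is in Appendix A.1.

## 3. Eliciting Probabilities Exactly from Ranks

### 3.1. Ranking Pieces of a Continuous Outcome

A finite example conveys the idea. Suppose income lies in $[0,1]$ and the logarithm of its density $\varphi$ is $\Lambda$-Lipschitz, with $\Lambda>0$. Cut $[0,1]$ into $m$ equal windows with midpoints $x_i$. Cut each window into brackets $j=0,\dots,m$, with lengths proportional to $e^{j\Lambda/m}$, and ask for a ranking of all the brackets.

The log-ratio of the probabilities of brackets $(i,j)$ and $(i',j')$ is within $\Lambda/m$ of
$$\log\varphi(x_i)-\log\varphi(x_{i'})+(j-j')\Lambda/m .$$
If two such densities $\varphi,\psi$ share a ranking, their values of $\log\varphi(x_i)-\log\varphi(x_{i'})$ and $\log\psi(x_i)-\log\psi(x_{i'})$ therefore differ by at most $3\Lambda/m$. The function $\log(\varphi/\psi)$ is $2\Lambda$-Lipschitz and vanishes somewhere, so $|\log(\varphi/\psi)|\le5\Lambda/m$ everywhere. Unequal bracket lengths do the work of BR's auxiliary lottery.

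For exact identification we need comparisons at every location and every scale. They must also be mutually exclusive, so that the agent cannot hedge. We therefore use sets that leave room everywhere for later ones.

Let $\Omega=S\times\mathbb R^d$, with $S$ finite and $d\ge1$. For example, $S=\{0,1\}^n$ may record the outcomes of $n$ events. Let $\lambda$ be Lebesgue measure on each copy of $\mathbb R^d$. A *box* is an open cube with rational vertices in one of these copies.

**Scheme 1.**

- *Enumerate all triples $(I_k,J_k,\rho_k)$ of two boxes and a positive rational number.*
- *For $k=1,2,\dots$, choose compact nowhere dense sets $A_k\subset I_k$ and $B_k\subset J_k$, disjoint from each other and from all earlier sets, with $\lambda(A_k)=\rho_k\lambda(B_k)>0$.*
- *Use a rank-based scoring rule for $A_1,B_1,A_2,B_2,\dots$.*

The second step is always possible. The earlier sets have a closed nowhere dense union, so $I_k$ and $J_k$ contain disjoint open cubes that miss it. In these cubes we place suitably scaled copies of a fixed Cantor set of positive measure.

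**Theorem 1.** *Scheme 1 is proper. It elicits the entire belief on the domain of beliefs that have a $\lambda$-almost everywhere continuous density.*

*Proof.* Let $p\ne q$ have such densities $\varphi,\psi$. Both $\{\varphi>\psi\}$ and $\{\varphi<\psi\}$ have positive measure. Hence there are points $x,y$ at which both densities are continuous, with $\varphi(x)>\psi(x)$ and $\varphi(y)<\psi(y)$. Infinitely many positive rationals $\rho$ then satisfy
$$\rho\,\varphi(x)>\varphi(y),\qquad \rho\,\psi(x)<\psi(y).$$
For each of them, the inequalities persist when $x$ and $y$ range over small boxes $I$ and $J$. Let $k$ index the triple $(I,J,\rho)$. Averaging over $x\in A_k$ and $y\in B_k$ gives
$$p(A_k)>p(B_k),\qquad q(A_k)<q(B_k).$$
So infinitely many comparisons separate $p$ and $q$, and Lemma 1 applies. □

The designer may instead ask for a density and fill in the ranking herself. The truthful report then strictly stochastically dominates the report of any other belief in the domain. By Lemma 1, the same can be achieved with a single fixed prize and a payment of zero otherwise.

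### 3.2. What Can Be Elicited without Lotteries?

Write $p^\circ$ for the atomless part of $p$, obtained by deleting its point masses. Call $D$ *regular* if at least one of the following holds:

(a) $\Omega=S\times\mathbb R^d$, and $p^\circ$ has an almost everywhere continuous density for each $p\in D$.

(b) $D$ is contained in a countable union of norm-compact sets of probability measures.

Condition (b) needs no geometry on $\Omega$. It covers any family that depends norm-continuously on a parameter in an open or closed subset of a Euclidean space.

**Theorem 2.** *Let $D$ be convex and regular, and suppose each belief in $D$ has finitely many atoms. For a continuous statistic $\Gamma$, the following are equivalent.*

1. *Some proper lottery-free mechanism elicits $\Gamma$.*
2. *$\Gamma(p)=\Gamma(q)$ whenever $p^\circ$ and $q^\circ$ are linearly dependent.*
3. *A rank-based scoring rule for countably many mutually exclusive events elicits $\Gamma$.*
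4. *A proper mechanism with two prizes elicits $\Gamma$.*

*The mechanisms in 3 and 4 can be chosen independently of $\Gamma$. The implication from 1 to 2 does not need regularity.*

*Proof.* Clearly 3 and 4 each imply 1.

*2 implies 3 and 4.* By Lemma 1, it suffices to find a countable disjoint family of comparisons that separates all $p,q\in D$ with linearly independent atomless parts.

In case (a), use Scheme 1. Separation is unaffected by rescaling either measure, so the proof of Theorem 1 gives infinitely many comparisons separating $p^\circ$ and $q^\circ$. Only finitely many of these contain an atom of $p$ or $q$. Any other one separates $p$ and $q$. Case (b) is treated in Appendix A.2.

*1 implies 2.* Let $p^\circ,q^\circ$ be linearly dependent. Put $\mu=p^\circ+q^\circ$, and let $Z$ be the finite set of atoms of $p$ or $q$. For $\theta\in(0,1)$, the belief $p_\theta=(1-\theta)p+\theta q$ gives positive mass to each point of $Z$. Off $Z$, it is a positive multiple of $\mu$.

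Choose $f_\theta$ dominant at $p_\theta$, and set
$$V_\theta(t)=p_\theta(f_\theta>t)=\max_f p_\theta(f>t).$$
The second expression shows that $|V_\theta(t)-V_{\theta'}(t)|\le|\theta-\theta'|$ for all $t$.

For $z\in Z$, the monotone function $V_\theta$ jumps by at least $p_\theta(\{z\})$ at $t=f_\theta(z)$. Hence $V_{\theta'}$ jumps at that same point whenever $|\theta'-\theta|<p_\theta(\{z\})/2$. So $f_\theta(z)$ belongs to the countable set of jump points of the functions $V_{\theta'}$ with $\theta'$ rational. As $Z$ is finite, there are only countably many restrictions $f_\theta|_Z$.

Suppose $f_\theta$ and $f_{\theta'}$ agree on $Z$. Dominance at $p_\theta$ gives $\mu(f_\theta>t)\ge\mu(f_{\theta'}>t)$ for all $t$, and dominance at $p_{\theta'}$ gives the reverse. The two payments thus have the same distribution under $p_{\theta'}$. So $f_\theta$ is dominant there too, and $\Gamma(p_\theta)=\Gamma(p_{\theta'})$.

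The continuous map $\theta\mapsto\Gamma(p_\theta)$ therefore has a countable connected image in a metric space, so it is constant. Continuity at the endpoints gives $\Gamma(p)=\Gamma(q)$. □

As an illustration, let income be zero with an unknown probability less than one, and otherwise have an unknown continuous density. Ranks elicit the whole distribution of nonzero income. No proper lottery-free mechanism elicits the probability of zero income exactly.

Proposition 1(ii) shows that regularity cannot simply be dropped. Neither can the assumption of finitely many atoms. If the state includes an independent integer $k\ge1$ with known probabilities $2^{-k}$, then events defined by $k$ supply lotteries with any desired odds.

## 4. Finitely Many Events

### 4.1. How Precise Can a Rule Be?

Now let $\Omega=\{0,1\}^n$, with coordinates $X_1,\dots,X_n$. Fix $\delta\in(0,1/2)$. The agent believes the events are independent, with probabilities $(p_1,\dots,p_n)\in[\delta,1-\delta]^n$. We measure the error for this vector in the maximum norm.

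Let $\varepsilon_n(K)$ be the infimum of the error over proper lottery-free mechanisms with at most $K$ prizes, where $2\le K\le\infty$. Put
$$\rho_n(K)=\max\{2^{-n},\ (K2^n)^{-2/3}\}.$$

**Theorem 3.** *For independent events with probabilities in $[\delta,1-\delta]$, there is $c_\delta>0$ such that*
$$c_\delta\,\rho_n(K)\ \le\ \varepsilon_n(K)\ \le\ 2^{o(n)}\rho_n(K),$$
*where the $o(n)$ term depends on $\delta$ but not on $K$.*

*Proof of the lower bound.* Set $p_1=r$ and $p_2=\dots=p_n=1/2$. Every event has probability $(ar+b(1-r))/2^{n-1}$ for some integers $0\le a,b\le2^{n-1}$. So for each $t$, the function $G_t(r)=\max_f\Pr_r(f>t)$ is convex and piecewise linear.

Consider an open subinterval of $[\delta,1-\delta]$ on which no $G_t$ has a kink. A report dominant at one point of it is dominant throughout, because an affine function that lies below another and touches it at an interior point equals it. The error is thus at least the length of the interval.

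At a kink in $(0,1)$, the maximizing $a$ rises by a positive integer $\alpha$ and the maximizing $b$ falls by a positive integer $\beta$. The kink is located at $\beta/(\alpha+\beta)$. The sum of $\alpha+\beta$ over the kinks of one $G_t$ is at most $2^n$. In particular, every kink has denominator at most $2^n$, so none lies in $(1/2,\,1/2+2^{-n-1})$. This gives the bound $c_\delta2^{-n}$.

With $K<\infty$ prizes, there are fewer than $K$ distinct nonconstant functions $G_t$. Let $R=(K2^n)^{1/3}$. At most $R^2/2$ kink locations have $\alpha+\beta\le R$, and at most $K2^n/R=R^2$ kinks have $\alpha+\beta>R$. Some kink-free interval therefore has length at least $(1-2\delta)/(3R^2)$. □

The next two subsections prove the upper bound.

### 4.2. Using a Die Efficiently

We first ask what can be done with one event and a nearly fair $M$-sided die. In the next lemma, think of $U_z$ as "the event occurs and the die shows $z$," and of $V_z$ as "the event fails and the die shows $z$."

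**Lemma 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $U_1,\dots,U_M,V_1,\dots,V_M$ be mutually exclusive events. Let $K\ge2$ and $N\ge1$ be integers with*
$$N\le c\min\{M/\log_2(2M),\ (KM)^{2/3}\}.\tag{1}$$
*Call a belief $p$ $r$-balanced, for $r\in[0,1]$, if for some $\kappa>0$ and all $z$,*
$$|p(U_z)/\kappa-r|<\tfrac1{4N},\qquad |p(V_z)/\kappa-(1-r)|<\tfrac1{4N}.$$
*There is a mechanism with reports $s\in\{0,\dots,N\}$ and prizes in $\{0,\dots,K-1\}$, paying 0 outside these events, such that every $r$-balanced belief has a dominant report. Each of its dominant reports satisfies $|r-s/N|\le1/N$.*

To test whether $r$ exceeds $b/(a+b)$, we let the agent trade $b$ of the events $V_z$ for $a$ of the events $U_z$. Fractions with small denominators use few faces. The same faces can be reused at different prize levels, provided the sets on which the agent reaches each level stay nested. Appendix A.3 carries this out.

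### 4.3. Building the Die from a Ranking

Let $n$ be large in terms of $\delta$. The agent will report a permutation $\sigma$, meant to list the events from least to most likely. Write $Y_j=X_{\sigma(j)}$ and $r_j=p_{\sigma(j)}$. All sets below are fixed sets of values of the vector $Y$. They depend neither on $\sigma$ nor on the belief.

Let $\ell=\lceil\sqrt n\rceil$. Choose words $w^1,\dots,w^n\in\{0,1\}^\ell$ at pairwise Hamming distance at least 3. For instance, write $i$ in binary three times and pad with zeros. Define
$$C_i=\{Y_j=w^i_j\text{ for all } j\le\ell \text{ with } j\ne i\},\qquad C=\bigcup_i C_i .$$
The $C_i$ are mutually exclusive, and $C_i$ does not depend on $Y_i$. We elicit $r_i$ on $C_i$ and the ranking off $C$.

The danger is that the agent misreports the ranking in order to load the die. The next lemma rules this out, whatever is paid on $C$.

**Lemma 3.** *There is a set $W\subset\{0,1\}^n$ with the following property. Let $W'$ agree with $W$ outside $C$, and let $r\in[\delta,1-\delta]^n$ have $r_j>r_{j+1}$. Exchanging $r_j$ and $r_{j+1}$ strictly increases $\Pr_r(Y\in W')$.*

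Once the ranking is truthful, most groups of consecutive events have almost equal probabilities. Given the number of successes in such a group, their positions are nearly uniform. A linear code then removes the remaining bias.

**Lemma 4.** *There is an integer $M=2^{n-o(n)}$, with $M\le 2^n$, such that the following holds. For each $i$ there are a nonempty set $H_i\subset C_i$ and a function $Z_i:H_i\to\{1,\dots,M\}$, neither depending on $Y_i$, such that whenever $\delta\le r_1\le\dots\le r_n\le1-\delta$,*
$$\bigl|M\Pr\nolimits_r(Z_i=z\mid H_i)-1\bigr|\le2^{-2n}\qquad\text{for all }z.$$

Both lemmas are proved in Appendix A.4. If $K=\infty$, replace it by $2^n$, which leaves $\rho_n(K)$ unchanged. Let $N$ be the largest integer satisfying (1) for the $M$ of Lemma 4.

**Scheme 2.**

- *The agent reports a permutation $\sigma$ and numbers $s_1,\dots,s_n\in\{0,\dots,N\}$.*
- *If $Y\notin C$, pay $K-1$ when $Y\in W$, and 0 otherwise.*
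- *If $Y\in C_i$, pay according to report $s_i$ in the mechanism of Lemma 2, applied to*
$$U_z=H_i\cap\{Z_i=z,\,Y_i=1\},\qquad V_z=H_i\cap\{Z_i=z,\,Y_i=0\}.$$

*Proof of the upper bound in Theorem 3.* Fix $s_1,\dots,s_n$. For each $g\in\{1,\dots,K-1\}$, the set of $Y$ on which the payment is at least $g$ agrees with $W$ outside $C$. By Lemma 3, correcting an adjacent inversion in $\sigma$ strictly raises the probability of each of these sets. Repeating this, we see that a report with a false ranking is strictly dominated by one with a true ranking. All true rankings induce the same distribution of $Y$.

Now fix a true ranking. Since $H_i$ and $Z_i$ do not depend on $Y_i$, Lemma 4 shows that the belief is $r_i$-balanced for the $i$th family of events, with $\kappa=\Pr(H_i)/M$. Here we use $2^{-2n}<1/(4N)$.

The probability of a payment of at least $g$ is a constant plus a sum of $n$ terms, the $i$th depending only on $s_i$. So a report is dominant exactly when its ranking is true and each $s_i$ is dominant in the sense of Lemma 2. Such a report exists, and every such report satisfies $|p_{\sigma(i)}-s_i/N|\le1/N$ for all $i$. The error is at most $2/N=2^{o(n)}\rho_n(K)$. □

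### 4.4. Repeated Events and Common Shocks

Lemma 2 has two further consequences. The first concerns the setting of Schlag and Tremewan (2012). The second allows the events to be correlated through an arbitrary unobserved shock.

**Proposition 2.** *(i) For $n$ independent events with a common probability $r\in(0,1)$, some proper lottery-free mechanism has error $O(n^{3/2}2^{-n})$ for $r$.*

*(ii) Let $D$ consist of all mixtures of independent beliefs with probabilities in $[\delta,1-\delta]$. There is $\gamma=\gamma(\delta)>0$ such that, for large $n$, some proper mechanism with two prizes has error at most $2^{-\gamma n}$ for the vector of marginal probabilities.*

*Proof.* (i) Let $k=\lfloor(n-1)/2\rfloor$ and $M=\binom nk$, which is of order $2^n/\sqrt n$. Take the $U_z$ to be $M$ distinct outcomes with $k+1$ successes, and the $V_z$ to be the outcomes with $k$ successes. The belief is $r$-balanced with $\kappa=r^k(1-r)^{n-k-1}$. Apply Lemma 2 with $K=2^n$.

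(ii) Let $m=\lfloor\gamma' n\rfloor$ with $0<\gamma'\le1/10$. For a random binary $m\times n$ matrix, Hoeffding's inequality bounds by $2^me^{-n/8}<1$ the probability that some nontrivial sum of rows, modulo 2, has at most $n/4$ ones. Fix a matrix $G$ with no such sum, and let $Z=GX$ modulo 2.

Under an independent belief, and given $X_i$, every nontrivial character of $Z$ has mean at most $(1-2\delta)^{n/4-1}$ in absolute value. Fourier inversion gives
$$\bigl|2^m\Pr(Z=z,X_i=y)-\Pr(X_i=y)\bigr|\le2^m(1-2\delta)^{n/4-1}<2^{-m-2}$$
for small $\gamma'$ and large $n$. This bound is preserved by mixing.

Allot $M=\lfloor2^m/n\rfloor$ values of $Z$ to each $i$, disjointly. For each $i$, apply Lemma 2 with $K=2$ and $\kappa=2^{-m}$ to the events $\{Z=z,X_i=1\}$ and $\{Z=z,X_i=0\}$. These $n$ mechanisms pay on disjoint sets, so their sum is proper. Its error is $O(M^{-2/3})$. □

## 5. Conclusion

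Robustness to risk preferences does not always require a lottery with known odds. With one continuously distributed outcome whose joint density with the events is almost everywhere continuous, a ranking of observable events reveals the whole belief. On regular convex domains with finitely many atoms, rank-based rules elicit every continuous statistic that any lottery-free mechanism can. With independent binary events whose probabilities are bounded away from 0 and 1, each additional event is asymptotically worth one binary digit of every probability.

Our criterion counts any strict incentive as sufficient. How much precision survives when the agent ignores small gains, or when the events to be ranked must have short descriptions, remains open.

## A. Omitted Proofs

### A.1. Proof of Proposition 1

*Proof of (i).* Let $L$ be the set of beliefs under which the three events are equally likely. There are finitely many functions $h:\Omega\to\{-1,0,1\}$. Choose a full-support $p\in L$ such that $E_ph=0$ only for those $h$ whose expectation vanishes on all of $L$. Such an $h$ has the form $\sum_i c_ix_i$ with $\sum_i c_i=0$. Evaluating at the unit vectors shows that $h=0$ or $h=x_i-x_j$.

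Choose beliefs $q,q',q''$ whose marginal probabilities are strictly ordered as $1\succ2\succ3$, $2\succ1\succ3$, and $1\succ3\succ2$, respectively. Take them so close to $p$ that every nonzero $E_ph$ keeps its sign. Let $f$ be dominant at $q$, and suppose it is dominant at neither $q'$ nor $q''$.

For some report $g$ and some $t$, the function $h=\mathbb 1_{f>t}-\mathbb 1_{g>t}$ satisfies $E_qh\ge0>E_{q'}h$. Hence $E_ph=0$, and the only possibility is $h=x_1-x_2$. This gives $f(1,0,1)>t\ge f(0,1,0)$. The same argument with $q''$ yields $h=x_2-x_3$, and so $f(0,1,0)>f(1,0,1)$. This is a contradiction. □

*Proof of (ii).* Choose $p\in D$ with positive density and $p(E)=1/2$. Let $f$ be dominant at $p$, with essential supremum $\bar t$. Every report pays at most $\bar t$ almost surely.

If $p(f=\bar t)>0$, then $f$ is dominant at every belief in $D$ concentrated on $\{f=\bar t\}$. One such belief gives $E$ probability 0 or 1, and we are done.

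Otherwise, $A=\{f>t\}$ has positive probability $\alpha$, and $\alpha\to0$ as $t\uparrow\bar t$. Take $\alpha\le1/4$. Replacing $E$ by its complement if necessary, assume $p(A\cap E)\ge\alpha/2$. Obtain $q$ from $p$ by applying the weight $\alpha^{-1/2}$ on $A\cap E$, the weight 2 on $A\setminus E$, and the weight 1 elsewhere, and then normalizing.

Let $g$ be dominant at $q$, and put $B=\{g>t\}$. Dominance at $p$ and at $q$ gives
$$2p(A\setminus B)\le p(B\setminus A)\le p(A\setminus B),$$
so $B=A$ almost surely.

It follows that $g$ is also dominant at $q(\cdot\mid A)$. Indeed, under this belief $g$ exceeds each $t'\le t$ with probability one. For $t'>t$ and any report $g'$,
$$q(\{g'>t'\}\cap A)\le q(g'>t')\le q(g>t')=q(\{g>t'\}\cap A).$$
As $\alpha\to0$, we have $q(E)\to1/2$ and $q(E\mid A)\to1$. □

### A.2. Proof of Theorem 2 in Case (b)

We use the following theorem of Dvoretzky, Wald, and Wolfowitz (1951). Given finitely many finite atomless measures, and finitely many nonnegative measurable functions $\phi_i$ with sum at most 1, there are disjoint events $A_i$ with $\mu(A_i)=\int\phi_i\,d\mu$ for each $i$ and each of the measures $\mu$.

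Let $D\subset\bigcup_kD_k$, with the $D_k$ compact and increasing. This union is separable, and an atom of a measure is an atom of every sufficiently close measure. So the set $Z$ of all atoms of its members is countable, and $p^\circ$ is the restriction of $p$ to $\Omega\setminus Z$. Hence the sets
$$L_k=\{p^\circ:p\in D_k\},\qquad P_k=\{(\mu,\nu)\in L_k^2:\|a\mu+b\nu\|\ge1/k\text{ whenever }|a|+|b|=1\}$$
are compact. Every linearly independent pair $(p^\circ,q^\circ)$ from $D$ lies in some $P_k$.

*Step 1: one compact set of pairs can be separated using little mass.* Fix $k$ and $\epsilon\in(0,1)$. We find a finite disjoint family of comparisons and a margin $m_k>0$ with two properties:

- The union $O_k$ of its events satisfies $\mu(O_k)\le\epsilon$ for all $\mu\in L_k$.
- For each $(\mu,\nu)\in P_k$, some comparison has $\mu(A)-\mu(B)>m_k$ and $\nu(A)-\nu(B)<-m_k$.

This is trivial if $P_k$ is empty. Otherwise, by linear independence, each pair in $P_k$ admits a measurable $h$ with $|h|\le1$ and $\int h\,d\mu>0>\int h\,d\nu$. By compactness, there are $\beta>0$ and finitely many such functions $h_1,\dots,h_m$ so that each pair has $\int h_i\,d\mu>\beta$ and $\int h_i\,d\nu<-\beta$ for some $i$.

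Put $\tau=\epsilon/(2m)$ and $\gamma=\min\{\epsilon/2,\tau\beta/4\}$. Apply the theorem above to a finite $\gamma$-net of $L_k$ and the functions $\tau h_i^+,\tau h_i^-$, whose sum is at most $\epsilon/2$. We obtain disjoint events $A_i,B_i$. For every $\mu\in L_k$, comparison with a nearest point of the net gives
$$\Bigl|\mu(A_i)-\mu(B_i)-\tau\!\int h_i\,d\mu\Bigr|\le2\gamma,\qquad \mu(O_k)\le\epsilon/2+\gamma .$$
Both properties hold with $m_k=\tau\beta/2$.

*Step 2: later families overwrite earlier ones.* Apply Step 1 for $k=1,2,\dots$ in turn, with $\epsilon=2^{-k}\min\{1,m_1,\dots,m_{k-1}\}$. Then delete $Z\cup\bigcup_{j>k}O_j$ from every event of the $k$th family. Together, the resulting comparisons form a countable disjoint family.

For $\mu\in L_k$, the deletion changes each difference $\mu(A)-\mu(B)$ in the $k$th family by at most $\sum_{j>k}2^{-j}m_k<m_k$. So every pair in $P_k$ is still separated. The events avoid $Z$, so $p$ and $p^\circ$ agree on them. □

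### A.3. Proof of Lemma 2

*Step 1: thresholds with small denominators.* For $j=1,\dots,N$, let $x_j=(j-\frac12)/N$. Let $\theta_j=b_j/q_j$ be a fraction of least denominator with $|\theta_j-x_j|\le1/(4N)$, and put $a_j=q_j-b_j$. Then $q_j\le2N$. We claim that for every integer $R\ge1$,
$$\#\{j:q_j>R\}\le48N^2/R^2.\tag{2}$$

By Dirichlet's approximation theorem, there are integers $1\le b\le R$ and $0\le a\le b$ with $|x_j-a/b|<1/(bR)$. If $q_j>R$, this forces $b<4N/R$. For such $b$, each of the at most $2b$ fractions $a/b$ is that close to at most $2N/(bR)+1\le6N/(bR)$ of the points $x_j$. Summing over $b<4N/R$ proves (2).

Assign each $j$ to the least power of two $Q$ with $Q\ge\max\{q_j,\sqrt N\}$. Call the resulting classes $J_Q$. Only values $\sqrt N\le Q<4N$ occur, and
$$|J_Q|\le192N^2/Q^2.\tag{3}$$
For $Q<2\sqrt N$, this follows from $|J_Q|\le N$. For larger $Q$, it follows from (2) with $R=Q/2$.

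*Step 2: payments for one class.* Each class receives its own set of indices $z$, which we number $1,2,\dots$ within the class. Fix $Q$, and let $T=\min\{K-1,\lceil N/Q\rceil\}$.

Go through $J_Q$ in increasing order, assigning each $j$ to a level $g(j)\in\{1,\dots,T\}$ of least current load. The load of a level is the sum of the $q_j$ assigned to it so far. Any two loads differ by at most $Q$ at all times. For a report $s$, define
$$u_g(s)=2Q(T-g)+\sum_{\substack{j\le s\\ g(j)=g}}a_j,\qquad v_g(s)=2Q(T-g)+\sum_{\substack{j>s\\ g(j)=g}}b_j,$$
where the sums run over $J_Q$.

Both quantities are nonincreasing in $g$. To see this, note that over any range of consecutive $j$, the totals of $q_j$ assigned to two levels differ by at most $2Q$. Now $a_j=(1-\theta_j)q_j$ and $b_j=\theta_jq_j$. The weights $1-\theta_j$ and $\theta_j$ are monotone in $j$ and lie in $[0,1]$, so each is an average of indicators of ranges. The sums for levels $g$ and $g+1$ therefore differ by at most $2Q$, which the first term offsets.

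Pay $\#\{g:z\le u_g(s)\}$ on $U_z$ and $\#\{g:z\le v_g(s)\}$ on $V_z$. By monotonicity in $g$, the payment within this class is at least $g$ exactly on the first $u_g(s)$ events $U_z$ and the first $v_g(s)$ events $V_z$.

No load exceeds $|J_Q|Q/T+Q$. By (3), the number of indices the class needs is thus at most
$$2QT+\frac{|J_Q|Q}{T}=O\Bigl(N+\frac{N^2}{QK}\Bigr).$$
Summing over the classes gives $O(N\log_2(2N)+N^{3/2}/K)$. Under (1), with $c$ small, this is at most $M$. Unused indices pay 0.

*Step 3: incentives.* Changing the report from $j-1$ to $j$ affects only the event that the payment is at least $g(j)$. It adds $a_j$ of the events $U_z$ and removes $b_j$ of the events $V_z$. At an $r$-balanced belief, the probability of this event changes by
$$\kappa q_j(r-\theta_j'),\qquad\text{where }|\theta'_j-\theta_j|<\tfrac1{4N}.$$
Thus $\theta_j'\in((j-1)/N,\,j/N)$, and the $\theta_j'$ are increasing in $j$.

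Let $s^*$ be the number of $j$ with $\theta'_j\le r$. Every step toward $s^*$ is a weak stochastic improvement, so $s^*$ is dominant. Conversely, a dominant $s$ must satisfy $r\ge\theta'_s$ if $s\ge1$, and $r\le\theta'_{s+1}$ if $s<N$. Hence $|r-s/N|\le1/N$. □

### A.4. Proofs of Lemmas 3 and 4

Both proofs use a consequence of Fourier inversion. If every nontrivial character of a random element of a finite abelian group has mean at most $\beta$ in absolute value, then each point probability is within $\beta$ of the uniform one.

*Proof of Lemma 3.* Let $\nu=\lceil2\log_2n\rceil$ and $\beta=(1-\delta)^{\ell-3}$. Take $\nu$ disjoint groups of $\ell$ coordinates, and form the vector of their $\nu$ parities.

Condition on at most three coordinates of $Y$. A nontrivial character of the parity vector is then, up to sign, a product of at least $\ell-3$ independent signs, each with mean at most $1-2\delta$ in absolute value. So each parity vector has conditional probability within $\beta$ of $2^{-\nu}$.

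For $i=1,\dots,n$, give the label $i$ to exactly $i$ parity vectors, leaving the rest unlabeled. This is possible because $2^\nu\ge n^2$. Let $W$ be the event that the parity vector has some label $i$ and $Y_i=1$.

For an event $F$, write $\Pr_{yy'}(F)=\Pr(F\mid Y_j=y,Y_{j+1}=y')$. Conditioning further on $Y_i=1$ for each label $i$ gives
$$\Bigl|\Pr\nolimits_{yy'}(W)-2^{-\nu}\sum_i i\,\Pr\nolimits_{yy'}(Y_i=1)\Bigr|\le n^2\beta .$$
Also $\Pr_{yy'}(C)\le n\beta$. The sum over $i$ is larger by exactly 1 for $yy'=01$ than for $yy'=10$. Therefore
$$\Pr\nolimits_{01}(W')-\Pr\nolimits_{10}(W')\ge2^{-\nu}-4n^2\beta>0$$
for large $n$, since $2^{-\nu}\ge1/(2n^2)$. Exchanging $r_j$ and $r_{j+1}$ changes $\Pr(W')$ by $(r_j-r_{j+1})$ times this positive difference. □

*Proof of Lemma 4.* Set
$$k=2\lceil(\log n)^{1/3}\rceil,\qquad B=\lfloor(n-\ell-1)/k\rfloor,\qquad d=\lceil B/k\rceil .$$
By Bertrand's postulate, there is a prime $Q$ between $\frac12\binom k{k/2}$ and $\binom k{k/2}$. Thus $\log_2Q=k-O(\log k)$. Choose $Q$ binary strings of length $k$ with $k/2$ ones each, and label them by the elements of the field $\mathbb F_Q$.

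Fix $i$. List in order the coordinates $j>\ell$ other than $i$, and cut the first $Bk$ of them into $B$ consecutive blocks of length $k$. Let $H_i$ be the event that $C_i$ occurs and every block shows one of the chosen strings. Given $H_i$, the labels $\xi_1,\dots,\xi_B$ of the blocks are independent.

*Most labels are nearly uniform.* The log-odds $\log(r_j/(1-r_j))$ are nondecreasing in $j$. They lie in an interval of length $\Lambda=2\log((1-\delta)/\delta)$. Call a block *good* if its log-odds vary by at most $n^{-1/2}$. At most $\Lambda\sqrt n$ blocks are not good.

In a good block, two strings with the same number of ones have probabilities within a factor $e^{k/\sqrt n}$ of each other. So every nontrivial character of its label has conditional mean at most $e^{k/\sqrt n}-1\le n^{-1/3}$ in absolute value.

*Removing the remaining bias.* Let $m=\lfloor B-d-B/\log_2Q\rfloor$. There is an $m\times B$ matrix $G$ over $\mathbb F_Q$ for which every nontrivial combination of the rows has more than $d$ nonzero entries. Indeed, at most $2^BQ^d$ vectors have $d$ or fewer nonzero entries. A uniformly random matrix therefore fails with probability at most $(Q^m-1)2^BQ^{d-B}<1$.

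Put $Z_i=G\xi$ and $M=Q^m$, identifying $\mathbb F_Q^m$ with $\{1,\dots,M\}$. Neither $H_i$ nor $Z_i$ depends on $Y_i$. Since $m=(1-o(1))B$ and $Bk=n-o(n)$, we have $M=2^{n-o(n)}$. Also $M\le 2^{kB}\le2^n$.

A nontrivial character of $Z_i$ is a product of nontrivial characters of more than $d$ independent labels. At least $d-\Lambda\sqrt n$ of these come from good blocks. Its conditional mean is thus at most
$$n^{-(d-\Lambda\sqrt n)/3}\le2^{-3n}$$
in absolute value. The inequality holds for large $n$, because $d\sim n/k^2$ and $(\log n)/k^2\to\infty$. Fourier inversion now gives $|M\Pr(Z_i=z\mid H_i)-1|\le M2^{-3n}\le2^{-2n}$. □
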